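# Limits of Scalar Communication under Direction-Dependent Packet Loss in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scalar-communication algorithm of Rostami and Kia, neighbors exchange only the projections of their $d$-dimensional states on a shared random direction, which is refreshed every $\tau$ time units. We study how far its convergence guarantee extends to lossy links. In our model, each link loses packets as an i.i.d. Bernoulli($p$) sequence, receivers skip lost terms, and losses may be adversarially correlated with the current direction. If the two directions of each link fail together, a large coupling gain and fast refreshing guarantee exact optimization if and only if $p$ is below $1/d$, $1/2$ and $1$ for coordinate, Rademacher and spherical directions, respectively. If they can fail separately, the algorithm can diverge exponentially on the averaging problem for every sufficiently small $\tau$. We assign a margin $s$ to every strongly connected network. For Rademacher and spherical directions in sufficiently high dimension, the averaging problem passes from agreement to almost-sure divergence at $p=(1+o(1))\,s/\ln(1/s)$ as $s\to0$. A ring of $N$ agents has $s=\sin(\pi/N)$. On a suitably switched directed network, three agents and any $p>0$ suffice for divergence, unless the directions lie on orthogonal axes.

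## I. Introduction

Consider $N$ agents, each holding a private cost $f^i$, that use neighbor-to-neighbor messages to solve

$$\min_{z\in\mathbb R^d}\ \sum\nolimits_{i=1}^N f^i(z).\tag{1}$$

Rostami and Kia [1] showed that one real number per message is enough. The agents draw a common direction $u$ with $\mathbb E[uu^\top]=I$, send $u^\top x^i$, and replace each relative state $x^i-x^j$ by $uu^\top(x^i-x^j)$. On a fixed, undirected and lossless network, fast refreshing of $u$ gives exponential convergence. Their theorem covers coordinate, Rademacher and spherical directions, which have the same encoding variance. They list unreliable channels and directed, time-varying networks as future work.

Fast refreshing might be expected to handle these extensions too, since the encoded coupling averages to the original one. A lossy link, however, averages $uu^\top$ only over the packets it delivers. If losses depend on the direction, as they can under reactive jamming, this average need not be a multiple of the identity. An agent then moves at an angle to its neighbor. We determine when these angles can destabilize the network.

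*Related Work:* The algorithm of [1] builds on [2], and shared random projections also appear in [3]. Full-vector consensus tolerates switching and packet loss [4], [5], and [6] treats packet loss in optimization. Consensus with low-rank matrix weights is studied in [7], [8].

Three earlier ideas are closest to our arguments. First, the erasure tolerances $1/2$ and $1$ of sign and Gaussian frames are known from erasure-robust frames [9], [10]. Our theorem on reciprocal losses is their dynamic counterpart. Second, rotating relative states by a common angle can destabilize consensus, with critical angle $\pi/N$ in cyclic pursuit [11], [12]. Here the weights are symmetric positive definite and arise from losses alone. Third, scaled small-gain tests are exact for time-varying structured uncertainty [13], [14]. Our minimax argument is a finite-dimensional relative of that principle. Ordinary consensus can be stable without a common quadratic Lyapunov function [15], whereas here such a function determines the threshold to first order.

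*Contributions:* We obtain three results for the loss model of Section II.

1. For reciprocal losses on undirected graphs, we find the exact loss tolerance of every isotropic fixed-norm direction law (Theorem III.1).
2. Our main result treats one-way losses for the averaging problem on an arbitrary strongly connected graph. It gives conditions for agreement and for divergence that match asymptotically for Rademacher and spherical directions in high dimension (Theorem III.2 and Corollary III.1). On undirected graphs, the same losses cost the full-vector algorithm an error of only $O(\sqrt\tau)$.
3. On switched directed graphs, coordinate directions in some orthonormal basis are the only isotropic fixed-norm directions that keep the averaging problem bounded under all losses (Theorem III.3).

## II. Problem Formulation and Baseline Algorithm

Let $N,d\ge2$. Agent $i$ listens to agent $j\ne i$ with weight $a_{ij}\ge0$, and $(i,j)$ is an *arc* if $a_{ij}>0$. Unless stated otherwise, the graph is fixed and strongly connected, with Laplacian $L$ and $\Delta=\max_i\sum_ja_{ij}$. If it is undirected, $\lambda_2$ is the least positive eigenvalue of $L$. We view $x$ either as a stacked vector or as a matrix with rows $x^i$. The centering matrix $\Pi=I-\mathbf 1\mathbf 1^\top/N$ acts on the agent index.

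**Assumption 1.** Each $f^i$ is $m_f$-strongly convex and has an $\ell_f$-Lipschitz gradient. The minimizer of (1) is denoted by $z^\star$.

Let $t_k=k\tau$, and let $\omega_k^{ij}\in\{0,1\}$ indicate whether $i$ receives the scalar of $j$ on $[t_k,t_{k+1})$. On this interval, the algorithm of [1] with lost terms omitted is

$$
\begin{aligned}
\dot v^i&=\alpha\beta\sum\nolimits_j a_{ij}\omega_k^{ij}\,u_ku_k^\top(x^i-x^j),\\
\dot x^i&=-\alpha\nabla f^i(x^i)-v^i-\beta\sum\nolimits_j a_{ij}\omega_k^{ij}\,u_ku_k^\top(x^i-x^j),
\end{aligned}\tag{2}
$$

where $\alpha,\beta>0$ and $\sum_iv^i(0)=0$. The direction law $\mu$ satisfies $\mathbb E[uu^\top]=I$ and $\|u\|^2=d$. The three such laws considered in [1] are:

- (C) *coordinate*: uniform on $\{\sqrt d\,e_1,\dots,\sqrt d\,e_d\}$;
- (R) *Rademacher*: uniform on $\{-1,1\}^d$;
- (S) *spherical*: uniform on the sphere of radius $\sqrt d$.

**Assumption 2** (Loss process of rate $p\in(0,1)$). Let $\mathcal F_k$ be the history before $(u_k,\omega_k)$ is drawn. The direction $u_k$ has law $\mu$ and is independent of $\mathcal F_k$, and $\mathbb P(\omega_k^{ij}=0\mid\mathcal F_k)=p$ on every arc.

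The losses on each arc are therefore i.i.d. They may be correlated with $u_k$ and across arcs, in a way that depends on the past. We call them *reciprocal* if $\omega_k^{ij}=\omega_k^{ji}$, and *one-way* if this is not required.

Our negative results use the *averaging instance*

$$f^i(z)=\tfrac12\|z-x_0^i\|^2,\qquad x(0)=x_0,\qquad v(0)=0.$$

Here $\sigma=v+\alpha(x-x_0)$ satisfies $\dot\sigma=-\alpha\sigma$ and $\sigma(0)=0$. Hence (2) reduces exactly to

$$\dot x^i=\beta\sum\nolimits_ja_{ij}\omega_k^{ij}\,u_ku_k^\top(x^j-x^i).\tag{3}$$

The baseline is the full-vector algorithm, in which $u_ku_k^\top$ is replaced by $I$.

**Proposition II.1.** *On an undirected graph, for any loss process of rate $p$ and all sufficiently small $\tau$, the baseline on the averaging instance converges almost surely to a common value $x_\infty$ with $\mathbb E\|x_\infty-z^\star\|^2\le C\tau\|\Pi x_0\|^2$. The constant $C$ does not depend on $\tau$.*

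*Proof.* The conditional mean of the delivered Laplacian is $(1-p)L$. Lemma A.1 with $V=\|\Pi x\|^2$ shows that $\Pi x$ decays exponentially at a rate independent of $\tau$. Since $\|\dot x\|=O(\|\Pi x\|)$, the state converges.

The average of the states starts at $z^\star$. Because $\mathbf 1^\top L=0$, its increment over one interval is a martingale difference of size $O(\tau)\|\Pi x(t_k)\|$ plus a remainder $O(\tau^2)\|\Pi x(t_k)\|$. The two sums have root mean square $O(\sqrt\tau)\|\Pi x_0\|$ and $O(\tau)\|\Pi x_0\|$. ∎

## III. Scalar Communication over Lossy Links

### A. Mean Link Weights

A *loss rule* is a measurable function $\theta(u)\in[0,1]$ with $\mathbb E\theta(u)=p$. It specifies the probability of a loss given the direction. Define

$$\mathcal A_p=\big\{I-\mathbb E[\theta(u)uu^\top]:\theta\text{ is a loss rule}\big\},\qquad b=\sup_{\|n\|=1,\ \theta}\mathbb E[\theta(u)(n^\top u)^2].$$

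The set $\mathcal A_p$ is convex. The mean weight $A_k^{ij}=\mathbb E[\omega_k^{ij}u_ku_k^\top\mid\mathcal F_k]$ belongs to it, so

$$(1-b)I\preceq A_k^{ij}\preceq I.\tag{4}$$

Conversely, any assignment of elements of $\mathcal A_p$ to the arcs can be realized by tossing a coin of bias $\theta(u_k)$ on each arc. This leads to the *averaged system*

$$\dot x^i=\beta\sum\nolimits_ja_{ij}A^{ij}(t)(x^j-x^i),\qquad A^{ij}(t)\in\mathcal A_p\ \text{piecewise constant}.\tag{5}$$

We call its state-transition matrices *propagators*.

For (S), fix a unit vector $n$ and lose the fraction $p$ of directions with the largest $|n^\top u|$. By symmetry and a trace count,

$$\mathbb E[\theta uu^\top]=b\,nn^\top+b'(I-nn^\top),\qquad b'=\frac{dp-b}{d-1}.$$

Set

$$\varepsilon_+=\frac b{2-b}\quad\text{for any law},\qquad \varepsilon_-=\frac{b-b'}{2-b-b'}\quad\text{for (S)}.$$

Let $\mathcal R$ be the convex hull of the reflections $I-2nn^\top$. The rule above and convexity give, for (S),

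$$\Big(1-\frac{b+b'}2\Big)(I+\varepsilon_-R)\in\mathcal A_p\qquad\text{for all }R\in\mathcal R.\tag{6}$$

In dimension at least two, a reflection can map a vector $y$ to any vector of the same length. Hence $\mathcal Ry$ is the whole ball of radius $\|y\|$.

### B. Convergence under Reciprocal Losses

Let $p_\mu=\min_{\|n\|=1}\mu(n^\top u\ne0)$, where the minimum exists by lower semicontinuity. It equals $1/d$ for (C) and $1$ for (S). For (R), flipping a sign at which $n$ is nonzero shows that $\mu(n^\top u=0)\le1/2$. Equality holds for $n\propto e_1-e_2$, so $p_\mu=1/2$.

**Theorem III.1.** *Let Assumptions 1 and 2 hold, with an undirected graph and reciprocal losses.*

*(i) If $p<p_\mu$, then $b<1$. If also*

$$\beta(1-b)\lambda_2\ge\alpha\big(1+(1+\ell_f)^2/m_f\big),\tag{7}$$

*then for all sufficiently small $\tau$ every $x^i$ converges exponentially to $z^\star$, in mean square and almost surely.*

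*(ii) If $p\ge p_\mu$, there are an averaging instance and a reciprocal loss process for which the agents stay at distinct points, for all $\alpha,\beta,\tau$.*

*Proof.* (i) For a fixed $n$, the best rule removes the largest values of $(n^\top u)^2$. Since $p<p_\mu$, it leaves a positive remainder. The removed amount is continuous in $n$, so compactness gives $b<1$.

Let $h^i=\nabla f^i(x^i)-\nabla f^i(z^\star)$, $\tilde x^i=x^i-z^\star$ and $\tilde v^i=v^i+\alpha\nabla f^i(z^\star)$. Write the stacked sums in (2) as $\mathcal L_k\tilde x$. Reciprocity gives $\Pi\mathcal L_k=\mathcal L_k$ and $\Pi\tilde v=\tilde v$. With $q=\tilde v/\alpha+\Pi\tilde x$, a variable also used in [1],

$$\dot{\tilde x}=-\alpha(h+q-\Pi\tilde x)-\beta\mathcal L_k\tilde x,\qquad \dot q=-\alpha q+\alpha\Pi(\tilde x-h).$$

Take $V=\frac12\|\tilde x\|^2+\frac c2\|q\|^2$ with $c=m_f/(1+\ell_f)^2$. By (4), at a refresh time,

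$$
\begin{aligned}
\alpha^{-1}\mathbb E[\dot V\mid\mathcal F_k]\le{}&-m_f\|\tilde x\|^2-c\|q\|^2+\big(1-\tfrac\beta\alpha(1-b)\lambda_2\big)\|\Pi\tilde x\|^2\\
&+\|q\|\|\Pi\tilde x\|+c(1+\ell_f)\|q\|\|\tilde x\|.
\end{aligned}
$$

The last two terms are at most $\frac c4\|q\|^2+\frac1c\|\Pi\tilde x\|^2$ and $\frac c2\|q\|^2+\frac{m_f}2\|\tilde x\|^2$. By (7), the right-hand side is at most $-\min\{m_f,\frac12\}V$. Lemma A.1 completes the argument.

(ii) Choose $n$ attaining $p_\mu$. Lose all packets whenever $n^\top u_k\ne0$, and add common random losses to bring the rate to $p$. If the $x_0^i$ are distinct multiples of $n$, every delivered scalar is zero and (3) stays at rest. ∎

### C. Why One-Way Losses Can Cause Divergence

From now on we consider the averaging instance with fixed gains. We distinguish two outcomes at rate $p$.

- *Agreement:* for all sufficiently small $\tau$, every $x_0$ and every loss process of rate $p$, the disagreement $\Pi x(t)$ decays exponentially in mean square and almost surely.
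- *Divergence:* there is a proper subspace $W$ such that, for all sufficiently small $\tau$ and every $x_0\notin W$, some loss process of rate $p$ gives $\liminf_{t\to\infty}t^{-1}\ln\|\Pi x(t)\|>0$ almost surely.

Divergence rules out any convergence guarantee that requires only $\tau\le\bar\tau$.

*Network margin.* Let $\mathcal P=\{P\in\mathbb R^{N\times N}:P\succeq0,\ P\mathbf 1=0,\ \operatorname{tr}P=1\}$. For $P\in\mathcal P$ and a configuration $x$ in any dimension, put

$$D_\varepsilon=\sum\nolimits_{i,j}a_{ij}\Big[\langle(Px)^i,x^j-x^i\rangle+\varepsilon\|(Px)^i\|\,\|x^j-x^i\|\Big].\tag{8}$$

This is the largest value of $\operatorname{tr}(x^\top Pg)$ over velocities of the form

$$g^i=\sum\nolimits_ja_{ij}(x^j-x^i+\varepsilon w^{ij}),\qquad\|w^{ij}\|\le\|x^j-x^i\|.\tag{9}$$

It depends on $x$ only through the Gram matrix $Z=\Pi xx^\top\Pi$:

$$D_\varepsilon(P,Z)=-\operatorname{tr}(PLZ)+\varepsilon\sum\nolimits_{i,j}a_{ij}\sqrt{(PZP)_{ii}\,(e_i-e_j)^\top Z(e_i-e_j)}.\tag{10}$$

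The function (10) is convex in $P$ and concave in $Z$. Define

$$\gamma(\varepsilon)=\min_{P\in\mathcal P}\max_{Z\in\mathcal P}D_\varepsilon(P,Z),\qquad s=\sup\{\varepsilon\ge0:\gamma(\varepsilon)<0\}.$$

Thus $s$ measures the relative perturbation of the links that a single quadratic Lyapunov function can absorb. The function $\gamma$ is continuous and nondecreasing. Since $-\Pi L$ is Hurwitz on $\mathbf 1^\perp$, we have $\gamma(0)<0$. Cauchy–Schwarz gives $\gamma(1)\ge0$. Hence $0<s\le1$.

Two lemmas in the Appendix lead to the main theorem. Lemma A.3 shows that perturbations larger than $s$ produce an unstable propagator. Lemma A.4 turns an unstable propagator of (5) into almost-sure divergence of (3).

**Theorem III.2.** *Consider the averaging instance on a fixed strongly connected graph, with one-way losses of rate $p$.*

*(i) For every direction law, $\varepsilon_+<s$ implies agreement.*

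*(ii) For (S) with $d\ge N-1$, $\varepsilon_->s$ implies divergence.*

*(iii) On an undirected graph, $s\ge\sqrt{\lambda_2/(2\Delta)}$. Equality holds if the graph has unit weights and is vertex- and edge-transitive. For such a graph, (ii) holds whenever $d$ is at least the multiplicity of $\lambda_2$.*

*Proof.* (i) By (4), for every $y$ we can write $A_k^{ij}y=(1-b/2)(y+\varepsilon_+w)$ with $\|w\|\le\|y\|$. Let $P$ attain $\gamma(\varepsilon_+)<0$. It is positive definite on $\mathbf 1^\perp$, because $Px=0$ makes (8) vanish. For $V=\frac12\operatorname{tr}(x^\top Px)$, at a refresh time,

$$\mathbb E[\dot V\mid\mathcal F_k]\le\beta(1-b/2)\,\gamma(\varepsilon_+)\,\|\Pi x\|^2.$$

Apply Lemma A.1 to $\Pi x$.

(ii) By (6), after a change of time scale, (5) includes all the systems of Lemma A.3 with $\varepsilon=\varepsilon_-$. It therefore has a propagator with spectral radius greater than one. Apply Lemma A.4.

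(iii) Let $\Pi x=x$. Cauchy–Schwarz gives

$$\sum\nolimits_{i,j}a_{ij}\|x^i\|\|x^j-x^i\|\le\sqrt{\Delta\|x\|^2}\sqrt{2\operatorname{tr}(x^\top Lx)}\le\sqrt{2\Delta/\lambda_2}\,\operatorname{tr}(x^\top Lx).$$

Taking $P=\Pi/(N-1)$ proves the lower bound on $s$.

In the transitive case, let the columns of $x$ be an orthonormal basis of the $\lambda_2$-eigenspace, padded with zero columns as needed. The projector $xx^\top$ is invariant under automorphisms. Hence all rows have the same norm and all edges have the same length. From $\operatorname{tr}(x^\top Lx)=\lambda_2\|x\|^2$ we obtain $\|x^j-x^i\|=\sqrt{2\lambda_2/\Delta}\,\|x^i\|$ on every edge. We may therefore choose $w^{ij}=\sqrt{2\lambda_2/\Delta}\,x^i$ in (9), which gives

$$g=\big(\varepsilon\sqrt{2\lambda_2\Delta}-\lambda_2\big)x.\tag{11}$$

For $\varepsilon\ge\sqrt{\lambda_2/(2\Delta)}$, this makes $D_\varepsilon\ge0$ for every $P$, proving equality.

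Finally, let $\varepsilon_->s$. In (6), choose on each arc a reflection taking $x^j-x^i$ to $w^{ij}$. By (11), the resulting time-invariant system (5) has a positive eigenvalue, and Lemma A.4 applies. ∎

For a ring with unit weights, $\lambda_2=4\sin^2(\pi/N)$ has multiplicity two, so $s=\sin(\pi/N)$. The unstable motion (11) is an expanding regular polygon.

The conditions in (i) and (ii) coincide to first order.

**Corollary III.1.** *Fix $\delta\in(0,1)$. In each of the following cases, agreement holds for $p\le(1-\delta)\hat p$ and divergence holds for $(1+\delta)\hat p\le p<1$.*

*(a) The law is (S), $d$ is fixed, the graph is a sufficiently long ring, and $\hat p=2\pi/(dN)$.*

*(b) The law is (R) or (S), the graph is any strongly connected graph with $s\le s_0(\delta)$, $d$ is sufficiently large depending on the graph and $\delta$, and $\hat p=s/\ln(1/s)$.*

*Proof.* Adding independent losses raises the rate from $p$ to $p'$ and multiplies all mean weights by $(1-p')/(1-p)$. This only rescales time in (5). For divergence, it is therefore enough to find an unstable propagator at $p=(1+\delta)\hat p$.

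(a) We always have $b\le dp$. As $p\to0$, the lost directions concentrate at $\pm\sqrt d\,n$, so $b\sim dp$ and $b'=o(p)$. Thus $\varepsilon_\pm\sim dp/2$, while $s\sim\pi/N$. Apply Theorem III.2.

(b) Both laws satisfy the standard tail bound $\mathbb P(|n^\top u|>t)\le2e^{-t^2/2}$. Therefore

$$b\le\int_0^\infty\min\{p,2e^{-t/2}\}\,dt=2p\big(1+\ln(2/p)\big).$$

It follows that $\varepsilon_+\le(1+o(1))p\ln(1/p)$ uniformly in $d$, which gives agreement.

For divergence, put $r=\max\{2,N-1\}$. Let $U\subset\mathbb R^d$ be spanned by the indicators of $r$ disjoint blocks of $\lfloor d/r\rfloor$ coordinates, and let $u_U$ be the projection of $u$ on $U$. For both laws, symmetry gives $\mathbb E[u\mid u_U]=u_U$. Hence a rule that depends only on $u_U$ has a mean weight that preserves $U$.

Identify $U$ with $\mathbb R^r$ by the normalized indicators. As $d\to\infty$, $u_U$ converges in law to a standard Gaussian vector, with bounded fourth moments. For a unit $n\in U$, lose the fraction $p$ of directions with the largest $|n^\top u|$, breaking ties at random. The mean weight on $U$ converges to the matrix in (6), with $R=I-2nn^\top$ and with $(b,b')$ replaced by $(b_\infty,p)$. Here, for a standard normal $\xi$,

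$$b_\infty=\mathbb E[\xi^2;|\xi|>t_p],\qquad\mathbb P(|\xi|>t_p)=p.\tag{12}$$

Since $b_\infty\ge pt_p^2=(2-o(1))p\ln(1/p)$, the limiting $\varepsilon_-$ exceeds $s$ when $s$ is small. Lemma A.3 gives an unstable propagator on $\mathbb R^r$. It involves finitely many reflections, so continuity of the spectral radius keeps it unstable for all large $d$. Apply Lemma A.4. ∎

**Remark III.1** (Stationary losses). On the transitive graphs of Theorem III.2(iii), one fixed rule per arc already causes mean-square instability, without any use of the state. Under the rules in that proof, $\mathbb Ex(t_k)=(I+\tau M+O(\tau^2))^kx_0$, where $M$ has a positive eigenvalue. The state is used only to obtain the almost-sure conclusion.

**Remark III.2** (Secret seeds). For (S), a jammer that knows $x_0$ and hears the scalars $c^i=u_k^\top x^i(t_k)$ does not need the seed. It maintains a copy $\hat x$ with $\hat x\hat x^\top=xx^\top$, and draws $\hat u_k$ from (S) conditioned on $\hat u_k^\top\hat x^i=c^i$ for all $i$. By rotational invariance, $\hat u_k$ has law (S) and is independent of the past. The jammer attacks the copy and applies the same losses to the network. Over the interval, $x^i$ and $\hat x^i$ move by equal multiples of $u_k$ and $\hat u_k$. Their Gram matrices remain equal, so both diverge.

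### D. Time-Varying Directed Networks

Now allow piecewise-constant weights $a_{ij}(t)$. Call $\mu$ *orthogonal* if any two vectors in its support are parallel or perpendicular. By isotropy, such a law gives mass $1/d$ to each axis of an orthonormal basis. The law (S) is not orthogonal, and neither is (R) for $d\ge3$.

**Theorem III.3.** *Consider the averaging instance with one-way losses.*

*(i) If $\mu$ is orthogonal, the states are bounded for all weights, all losses and all $\tau$. On a fixed strongly connected graph, agreement holds if and only if $p<1/d$.*

*(ii) If $\mu$ is not orthogonal, then for every $p\in(0,1)$ and $\beta>0$, divergence holds on some periodic network of three agents. This network activates the four arcs of the path $1$–$2$–$3$ one at a time, with unit weight.*

*Proof.* (i) In the associated basis, each coordinate either rests or follows a scalar consensus flow. Its maximum over the agents cannot increase, and its minimum cannot decrease.

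Let the graph be fixed and $p<1/d$. A given arc delivers a given coordinate with conditional probability at least $1/d-p$. The transition matrix of that coordinate over one interval is stochastic. Its diagonal entries, and its entries on arcs that deliver the coordinate, are bounded below by a positive constant.

With conditional probability at least $(1/d-p)^{N-1}$, the next $N-1$ intervals deliver the coordinate along a spanning tree, in order from the root outward. The product of the transition matrices then has a uniformly positive column, so it contracts the range of the coordinate by a fixed factor. This gives agreement. For $p\ge1/d$, the construction in Theorem III.1(ii) prevents agreement on any graph.

(ii) Take $u,u'$ in the support that are neither parallel nor perpendicular. The matrices $S=uu^\top-I$ and $S'=u'u'^\top-I$ preserve the plane $U=\operatorname{span}(u,u')$ and have no common eigenvector in it. By Lemma A.2, $\mathcal A_p$ contains $(1-p)I\pm\eta S$ and $(1-p)I\pm\eta S'$ for some $\eta>0$.

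Consider $\dot y=-\beta Ay$ on $U$. At every nonzero $y$, one of these four weights gives positive angular velocity, and compactness gives a uniform lower bound. Finitely many switches therefore turn $y$ through the angle $\pi$. We obtain $y\ne0$, $\kappa>0$ and a piecewise-constant weight on some interval $[0,T_0]$ that steers $y$ to $-\kappa y$.

Use the following four phases:

1. Agent 2 listens to agent 3 for time $H$.
2. Agent 3 listens to agent 2 for time $H$.
3. Agent 2 listens to agent 1 for time $T_0$, with the steering weight.
4. Agent 1 listens to agent 2 for time $H$.

In phases 1, 2 and 4, use the weight $(1-p)I$. As $H\to\infty$, each of these phases tends to the map in which the listener copies the sender. The limiting period map acts by

$$(y,y,0)\mapsto(y,0,0)\mapsto(y,0,0)\mapsto\big(y,(1+\kappa)y,0\big)\mapsto(1+\kappa)(y,y,0).$$

It has the eigenvalue $1+\kappa$. For large finite $H$, the period map therefore has spectral radius greater than one. Apply Lemma A.4. ∎

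## IV. Numerical Example

We evaluate the bounds of Theorem III.2 for (S) on a ring of $N=100$ agents, where $s\approx0.0314$. For $d=2$, direct integration gives $b=p+\sin(\pi p)/\pi$. For large $d$ we use the limit (12). The entries below come from these formulas and not from simulation.

| Dimension | Loss rate | Bound | Outcome |
|---|---|---|---|
| $d=2$ | 3.0% | $\varepsilon_+\approx0.0309<s$ | agreement |
| $d=2$ | 3.1% | $\varepsilon_-\approx0.0319>s$ | divergence |
| large $d$ | 0.6% | $\varepsilon_+\approx0.029<s$ | agreement |
| large $d$ | 0.8% | $\varepsilon_-\approx0.033>s$ | divergence |

If the losses are reciprocal, the same directions on the same ring tolerate every rate below 100%. With one-way losses and $d=2$, coordinate directions reach agreement at every rate below 50%.

## V. Conclusions

Isotropy and fast refreshing do not protect the algorithm of [1] against losses that depend on the direction. For reciprocal losses, the tolerance is set by the largest mass that the direction law places on a hyperplane. For one-way losses with Rademacher or spherical directions in high dimension, it is set to first order by the network margin $s$. Over all switched directed networks, it is zero for every non-orthogonal law.

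The one-way results concern the averaging instance, and below the threshold they assert agreement, not optimality of the agreed value. The divergence results require dependence on the direction, since independent losses give the mean weight $(1-p)I$. We have not treated receivers that store past packets or request retransmission. The exact one-way threshold, beyond first order, also remains open.

## Appendix: Auxiliary Results

We use two published theorems.

- *Minimax theorem* [16]. For a continuous convex–concave function on a product of compact convex sets, the minimum and maximum can be interchanged.
- *Berger–Wang theorem* [17]. For a bounded set of square matrices, $\lim_k\sup\|M\|^{1/k}=\limsup_k\sup\rho(M)^{1/k}$. The suprema run over products $M$ of $k$ matrices from the set, and $\rho$ is the spectral radius. The common value is the joint spectral radius.

**Lemma A.1** (One-step drift). *Let $\dot\zeta=G_k(\zeta)$ on $[t_k,t_{k+1})$. Suppose that the fields $G_k$ are $\mathcal F_{k+1}$-measurable, vanish at zero, and share a deterministic Lipschitz constant. Let $V$ be a positive definite quadratic form with $\mathbb E[\nabla V(\zeta)^\top G_k(\zeta)\mid\mathcal F_k]\le-\nu V(\zeta)$ for some $\nu>0$. Then, for small $\tau$, $\mathbb EV(\zeta(t_k))\le e^{-\nu t_k/2}V(\zeta(0))$, and $\zeta\to0$ exponentially in mean square and almost surely.*

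*Proof.* The Lipschitz bound gives $\zeta(t_{k+1})=\zeta(t_k)+\tau G_k(\zeta(t_k))+O(\tau^2)\|\zeta(t_k)\|$. Hence

$$\mathbb E[V(\zeta(t_{k+1}))\mid\mathcal F_k]\le(1-\nu\tau+C\tau^2)V(\zeta(t_k)).$$

Take $\tau\le\nu/(2C)$ and iterate. Growth within an interval is bounded by a constant factor. Markov's inequality and the Borel–Cantelli lemma give the almost-sure statement. ∎

**Lemma A.2** (Available weights). *For every $u_0$ in the support of $\mu$ and all small $\eta>0$, both matrices $(1-p)I\pm\eta(u_0u_0^\top-I)$ belong to $\mathcal A_p$.*

*Proof.* The matrices $\mathbb E[\psi(u)uu^\top]$, with $\psi$ bounded and of mean zero, form a finite-dimensional linear space, which is closed. For a neighborhood $O$ of $u_0$, the choice $\psi=\mathbf 1_O/\mu(O)-1$ gives $\mathbb E[uu^\top\mid u\in O]-I$. Shrinking $O$ shows that $u_0u_0^\top-I$ lies in this space. For a corresponding $\psi$, use the rules $\theta=p\mp\eta\psi$. ∎

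**Lemma A.3** (Instability beyond the margin). *Let the graph be fixed and strongly connected, let $\varepsilon>s$, and let $r\ge\max\{2,N-1\}$. For some piecewise-constant $R^{ij}(t)\in\mathcal R$, the system*

$$\dot x^i=\sum\nolimits_ja_{ij}\big(I+\varepsilon R^{ij}(t)\big)(x^j-x^i),\qquad x^i\in\mathbb R^r,\tag{A.1}$$

*has a propagator with spectral radius greater than one.*

*Proof.* *Step 1: $\gamma(\varepsilon)>0$.* Suppose instead that some $P\in\mathcal P$ has $D_\varepsilon(P,Z)\le0$ for all $Z\in\mathcal P$. By homogeneity, the same holds for all $Z\succeq0$ with $Z\mathbf 1=0$.

Call such a $Z\neq0$ *null* if the square root in (10) vanishes on every arc. By (8), the linear term then vanishes too. A null $Z$ exists: for $\varepsilon'\in(s,\varepsilon)$ we have $\gamma(\varepsilon')\ge0$, so some $Z\in\mathcal P$ satisfies $D_{\varepsilon'}(P,Z)\ge0\ge D_\varepsilon(P,Z)$.

If $Z$ is null and $(e_i-e_j)^\top Z(e_i-e_j)>0$ on an arc $(i,j)$, then $Pe_i=0$. Otherwise we would have $D_\varepsilon(P,Z+t\Pi)\ge c\sqrt t-O(t)>0$ for some $c>0$ and all small $t>0$. Such an arc exists by connectivity, so $Pe_i=0$ for some $i$.

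Whenever $Pe_i=0$, the matrix $\Pi e_ie_i^\top\Pi$ is null. The preceding argument then gives $Pe_l=0$ for every agent $l$ that listens to $i$. Strong connectivity yields $P=0$, a contradiction.

*Step 2: an expanding configuration.* By the minimax theorem, some $Z\in\mathcal P$ has $D_\varepsilon(P,Z)>0$ for all $P\in\mathcal P$. Its rank is $N-1$, since $PZ=0$ would give $D_\varepsilon(P,Z)=0$. Write $Z=xx^\top$, where the columns of $x\in\mathbb R^{N\times(N-1)}$ form a basis of $\mathbf 1^\perp$.

Apply the minimax theorem again, now to $P$ and the vectors $w^{ij}$ in (9). We obtain one velocity $g$ with $\operatorname{tr}(x^\top Pg)>0$ for all $P\in\mathcal P$. Write $\Pi g=x\Omega$, so that $\operatorname{tr}(x^\top Px\,\Omega)>0$. Up to scale, $x^\top Px$ ranges over all nonzero positive semidefinite matrices. Hence $\Omega+\Omega^\top\succ0$, and there is $\nu>0$ such that

$$\|(I+h\Omega)^{-1}\|_{\rm op}\le1-2\nu h\quad\text{for all small }h>0.\tag{A.2}$$

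*Step 3: exponential growth.* For $X\in\mathbb R^{N\times r}$, define

$$\|X\|_*=\sup_\Phi e^{-\nu T(\Phi)}\|\Pi\Phi X\|.$$

Here $\Phi$ ranges over the propagators of (A.1), and $T(\Phi)\ge0$ is its duration. Suppose that the supremum is finite for all $X$. It is then a seminorm that vanishes exactly at consensus, and $\|\Phi X\|_*\le e^{\nu T(\Phi)}\|X\|_*$.

The set $\mathcal R$ is invariant under orthogonal conjugation, so $\|XQ\|_*=\|X\|_*$ for every orthogonal $Q$. Every contraction is a convex combination of orthogonal matrices. It follows that $\|XK\|_*\le\|K\|_{\rm op}\|X\|_*$ for every $r\times r$ matrix $K$.

Embed the configuration of Step 2 in $\mathbb R^r$, and choose constant $R^{ij}\in\mathcal R$ with $R^{ij}(x^j-x^i)=w^{ij}$. The solution from $x$ satisfies $\Pi x(h)=x(I+h\Omega)+O(h^2)$. Taking $K=(I+h\Omega)^{-1}$, padded with zeros, and using (A.2) gives

$$\|x\|_*\le(1-2\nu h)\|x(I+h\Omega)\|_*\le(1-2\nu h)e^{\nu h}\|x\|_*+O(h^2).$$

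This is impossible for small $h$, so the supremum is infinite for some $X$. The bounded set of unit-time propagators therefore has joint spectral radius at least $e^\nu$. By the Berger–Wang theorem, a finite product of them has spectral radius greater than one. ∎

**Lemma A.4** (From the averaged system to sample paths). *Let the weights $a_{ij}(t)$ be piecewise constant and $T$-periodic, where constant weights are allowed with any $T>0$. Let $\mathcal S$ be the semigroup of propagators of (5) from time $0$ to nonnegative multiples of $T$. If some $\Phi_0\in\mathcal S$ has an eigenvalue of modulus greater than one, then divergence holds for (3).*

*Proof.* *Step 1: an invariant subspace.* Let $\varphi^*$ be a corresponding left eigenvector, possibly complex. Let $W_t$ be the subspace of states at time $t$ from which every solution of (5) satisfies $\varphi^*x(lT)=0$ for all integers $l$ with $lT\ge t$.

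Every propagator from $t$ to $t'\ge t$ maps $W_t$ injectively into $W_{t'}$, and $W_{t+T}=W_t$. All these subspaces therefore have the same dimension, and the maps are onto. The subspace $W=W_0$ is proper, because $\varphi^*$ vanishes on it. It contains the consensus states, which every propagator fixes.

Let $M,M'$ be two system matrices of (5) available just after time $t$. For small $h>0$, the map $e^{-hM'}e^{hM}$ preserves $W_t$, so $M-M'$ does too. Fix an arc $(i,j)$ active at that time and a vector $u$ in the support of $\mu$. Put $B=e_i(e_j-e_i)^\top$ and $S=uu^\top-I$. By Lemma A.2, $B\otimes S$ preserves $W_t$. Since

$$B^2=-B,\qquad S^2=(d-2)S+(d-1)I,$$

the matrices $B\otimes I$ and $B\otimes uu^\top$ also preserve $W_t$. Thus every system matrix of (3) or (5) at that time preserves $W_t$. It follows that $W_t=W$ for all $t$. Both systems then act on the quotient by $W$, which has the Euclidean norm $|x|=\operatorname{dist}(x,W)\le\|\Pi x\|$.

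*Step 2: the loss process.* If $x\notin W$, some $\Phi\in\mathcal S$ has $\varphi^*\Phi x\ne0$, and then $|\Phi_0^l\Phi x|\to\infty$. By compactness of the unit sphere of the quotient, there are $\Phi_1,\dots,\Phi_J\in\mathcal S$ of positive duration with

$$\max_l|\Phi_lx|\ge4|x|\qquad\text{for every }x.$$

Divide time into blocks. At the start of a block, select a maximizing $\Phi_l$ for the current state, and let the block last as long as $\Phi_l$. At each refresh time in the block, use the loss rules that $\Phi_l$ prescribes at that time. This process satisfies Assumption 2.

*Step 3: growth.* On a holding interval that contains no block boundary and no switch of the graph or the rules, the transition matrix of (3) differs from that of (5) by $\tau\Xi_k+O(\tau^2)$. Here $\Xi_k$ is bounded and $\mathbb E[\Xi_k\mid\mathcal F_k]=0$. Each block meets a bounded number of other intervals, and each of these contributes an error $O(\tau)$.

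Sum these errors by variation of constants, using the propagators of (5). The martingale terms are orthogonal. Hence, conditionally on the history at the start of the block,

$$\mathbb E\,|x_{\rm end}-\Phi_lx_{\rm start}|^2\le C\tau|x_{\rm start}|^2.$$

By Markov's inequality, $|x_{\rm end}|\ge2|x_{\rm start}|$ with conditional probability at least $1-C\tau$.

The system matrices and block lengths are bounded. Thus $\ln|x|$ changes within a block by at most a constant that does not depend on $\tau$. For small $\tau$, its increments over blocks are therefore bounded and have conditional mean at least $\frac12\ln2$. The strong law for bounded martingale differences gives $\liminf_{t\to\infty}t^{-1}\ln|x(t)|>0$ almost surely. Since $\|\Pi x\|\ge|x|$, divergence follows. ∎
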